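# Minimax Rates for Mildly Ill-Posed Instrumental Regression with Ordinary Smooth Errors in Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric instrumental regression with a scalar endogenous regressor that is observed with classical error. Let $s_1$ be the Sobolev smoothness of the structural function, $s>1$ the degree of ill-posedness, and $\alpha$ the order of the ordinary smooth error. Adusumilli and Otsu (2018) obtained the rate $n^{-s_1/(2s+2s_1+2\alpha+1)}$. We sharpen their error bound and show that $s_1+\alpha$ can be replaced by $\max\{s_1,\alpha\}$. Under bounded densities and a two-sided weighted link condition, the new rate is attained in the corresponding weighted $L_2$ norm. The estimator needs a bound on the constants of the model, but none of $s,s_1,\alpha$. A matching lower bound holds for polynomially decaying weights and errors such as the Laplace and gamma. In this setting, measurement error therefore has no effect on the minimax rate when $s_1\ge\alpha$. Under moment and logarithmic derivative conditions, a second measurement gives the same rate for an unknown error density, without symmetry and without any restriction relating $s$ to $\alpha$.

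## 1. Introduction

Consider the model
$$
\begin{aligned}Y&=m(X^*)+U,&& E[U|W]=0,\\ X&=X^*+\epsilon,&&\epsilon\perp\!\!\!\perp(X^*,W).\end{aligned}\tag{1}
$$
All variables are scalar, and the goal is to recover $m$ from $n$ independent copies of $(Y,X,W)$. The latent regressor $X^*$ may be endogenous, and $W$ is an instrument. Dependence between $\epsilon$ and $U$ is permitted.

Without measurement error, this is the problem of Newey and Powell (2003), Hall and Horowitz (2005) and Blundell, Chen and Kristensen (2007). If $m$ has smoothness $s_1$ and the degree of ill-posedness is $s$, the minimax rate is $n^{-s_1/(2s+2s_1+1)}$ (Chen and Reiss, 2011). In regression without endogeneity or instruments, an ordinary smooth error of order $\alpha$ adds $2\alpha$ to the denominator of the exponent (Fan and Truong, 1993).

Adusumilli and Otsu (2018), hereafter AO, treated both difficulties together. Their main theorem bounds the $L_2$ error of a wavelet deconvolution estimator with frequency cutoff $J_n$ by
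$$
O_p\big(J_n^{-s_1}+\rho_n\zeta_n\sqrt{J_n/n}\big).\tag{2}
$$
Here $\rho_n$ is the sieve measure of ill-posedness and $\zeta_n=\max_{|t|\le J_n}|f_\epsilon^{\rm ft}(t)|^{-1}$. With $\rho_n\asymp J_n^s$ and $\zeta_n\asymp J_n^\alpha$, the bound gives $n^{-s_1/(2s+2s_1+2\alpha+1)}$. Zhu *et al.* (2022) later proposed a kernel method based on two measurements. We know of no faster rate for this problem, and of no lower bound that reflects the measurement error.

We show that the two costs do not accumulate as (2) suggests. The relevant rate is
$$
\delta_n=n^{-s_1/(2s+2\max\{s_1,\alpha\}+1)}.\tag{3}
$$
It is polynomially faster for all $s_1,\alpha>0$. For Laplace errors and $s=s_1=2$, the rate $n^{-2/13}$ becomes $n^{-2/9}$.

For a known error density we have three results. Theorem 1 concerns AO's own estimator and unweighted loss. For bounded densities and $J_n\le\sqrt n$, it replaces $\zeta_n$ in (2) by a factor of smaller order. Theorem 2 attains (3) adaptively and without logarithmic factors, under a weighted link condition and in weighted loss. Theorem 3 shows that no estimator does better, for polynomially decaying weights and under a derivative condition on $f_\epsilon^{\rm ft}$.

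For an unknown error density, AO retain their rate with repeated measurements if the errors are symmetric and $s>\alpha-1/2$. They leave open the asymmetric case, and the attainment of faster rates when $\alpha\ge s+1/2$. Theorem 4 attains (3) without either restriction. It assumes instead fourth moments and a bounded logarithmic derivative of $f_\epsilon^{\rm ft}$.

Section 2 defines the estimators. Sections 3 and 4 treat known and unknown error densities, and Section 5 concludes. All proofs are in Appendix A.

**Notation.** We write $h^{\rm ft}(t)=\int e^{\mathrm itx}h(x)dx$, $\varphi=f_\epsilon^{\rm ft}$ and $\langle t\rangle=(1+t^2)^{1/2}$. The norm and inner product of $L_2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The Sobolev space $H^a$ has norm $\|h\|_{(a)}=(2\pi)^{-1/2}\|\langle\cdot\rangle^ah^{\rm ft}\|$. The space $\mathcal B_J$ consists of the $h\in L_2$ whose Fourier transform vanishes outside $[-J,J]$. Its orthogonal projection is $\Pi_J$, and its reproducing kernel is $D_J(x)=\sin(Jx)/(\pi x)$. Thus $\|D_J\|^2=J/\pi$, and $\|h\|_\infty^2\le (J/\pi)\|h\|^2$ on $\mathcal B_J$. Sample means are denoted by $\mathbb E_n$.

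## 2. Estimator

### 2.1. General construction

Define
$$
(Ah)(w)=\int h(x)f_{X^*W}(x,w)dx,\qquad (Kg)(x)=E[g(x+\epsilon)],
$$
and $r(w)=E[Y|W=w]f_W(w)$. Then $Am=r$ and $(Kg)^{\rm ft}(t)=\varphi(-t)g^{\rm ft}(t)$. The following conditions are maintained throughout, with a constant $M\ge2$.

**Assumption 1.** *(i) The densities $f_{X^*W}$, $f_{X^*}$ and $f_W$ are bounded by $M$. (ii) $E[Y^2|W]\le M$. (iii) $\|m\|_{(s_1)}\le M$ for some $s_1>0$. (iv) $\varphi$ has no real zero.*

By (iv), $K$ is invertible on each $\mathcal B_J$. Put
$$
\hat r_J=\mathbb E_n[YD_J(\cdot-W)],\qquad \hat B_Jg=\mathbb E_n[g(X)D_J(\cdot-W)].
$$
These have means $\Pi_Jr$ and $\Pi_JAKg$. Solving $\hat B_Jg\approx\hat r_J$ amounts to an instrumental regression of $Y$ on the noisy regressor $X$. Applying $K$ to the solution then gives an estimator of $m$.

AO's estimator has this form. Let $\mathcal L_n\subset\mathcal B_{J_n}$ be a finite-dimensional space of real functions, with orthogonal projection $Q_n$. AO use a span of Meyer scaling functions. Their estimator $\hat m_{\rm AO}\in\mathcal L_n$ solves
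$$
\hat A\hat m_{\rm AO}=Q_n\hat r_{J_n},\qquad \hat A=Q_n\hat B_{J_n}K^{-1}.
$$

Two lemmas control the sampling error.

**Lemma 1.** *Suppose Assumption 1 holds. Let $S_J$ be the supremum of $\|\hat B_Jg-\Pi_JAKg\|$ over real $g\in\mathcal B_J$ with $\|g\|\le1$. There are constants $\kappa_0$ and $C$, depending only on $M$, such that*
$$
P\big(S_J>\kappa_0\sqrt{J/n}\big)\le CJ^{-1/2}\qquad\text{for }1\le J\le\sqrt n .
$$

**Lemma 2.** *Suppose $f_W\le M$, and let $R$ be a complex random variable with $E[|R|^2|W]\le M$. With probability at least $1-M^3/J$,*
$$
\big\|(\mathbb E_n-E)[RD_J(\cdot-W)]\big\|^2\le (J/n)\big(\mathbb E_n|R|^2+E|R|^2+1\big).
$$

Lemma 1 corresponds to display (20) of AO. Their argument treats one direction $g$ at a time, whereas we need the supremum.

The lemmas also explain the improvement over (2). The noise in the estimating equation at $g=K^{-1}\Pi_Jm$ is of order $(1+\|g\|)\sqrt{J/n}$. For an error of order $\alpha$, the smoothness of $m$ gives $\|g\|=O(J^{(\alpha-s_1)_+})$, which is much smaller than $J^\alpha$.

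### 2.2. Adaptive estimator

Set
$$
\Lambda=6M^2,\quad \kappa=2(\kappa_0+1),\quad\lambda_J=\sqrt{\Lambda J/n},\quad G_0=M^2+(\mathbb E_nY^2)^{1/2}.
$$
Let $\mathcal J_n$ be the set of powers of two in $[\log n,\sqrt n/\Lambda]$. We take $n$ large enough that this set is nonempty.

First we find the frequency at which the instrument ceases to be informative:
$$
\bar J=\min\big\{J\in\mathcal J_n:\ \|\mathbb E_n[e^{\mathrm iJX}D_{\Lambda J}(\cdot-W)]\|\le3\lambda_J\big\}.\tag{4}
$$
If no $J$ qualifies, put $\bar J=\max\mathcal J_n$.

Next we form a list of pairs $(J,G)$. It begins with $(J,G_0)$ for $J\in\mathcal J_n$, $J\le\bar J$, in increasing order. It continues with $(\bar J,2G_0),(\bar J,4G_0),\dots$. Call $(J,G)$ *feasible* if some real $g\in\mathcal B_J$ satisfies
$$
\|g\|\le G,\qquad\|\hat r_{\Lambda J'}-\hat B_{\Lambda J'}g\|\le\kappa\lambda_{J'}G\quad\text{for all }J'\in\mathcal J_n\cap[J,\bar J].\tag{5}
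$$
Let $(\hat J,\hat G)$ be the first feasible pair. It exists because $g=0$ satisfies (5) for large $G$. Let $\hat g$ be the solution of (5) of least norm for this pair, and define
$$
\hat m=K\hat g.\tag{6}
$$
The function $\hat g$ lies in the span of the $D_{\hat J}(\cdot-X_i)$, so each step is a finite-dimensional convex program. The error density is used only in (6), and there is no division by $\varphi$.

### 2.3. Related methods

Several ingredients have precedents. Checking the fit at all finer resolutions follows Lepski (1990). Data-driven caps on the resolution appear in Hoffmann and Reiss (2008) and Chen, Christensen and Kankanala (2025). A tolerance that grows with the norm of the solution is used by Rosenbaum and Tsybakov (2010). The fact that a smooth test function offsets deconvolution is familiar from the estimation of linear functionals (Butucea and Comte, 2009). In our problem, the unknown $m$ is itself that test function.

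## 3. Asymptotic theory: Known error density

We begin with AO's estimator. Suppose that $A_n=Q_nA|_{\mathcal L_n}$ is invertible, and put
$$
\tau_n=\|A_n^{-1}\|_{\rm op},\qquad\beta_n=\|A_n^{-1}Q_nr-m\|,\qquad\zeta_n^*=\max_{|t|\le J_n}\frac{\langle t\rangle^{-s_1}}{|\varphi(t)|}.
$$
The deterministic part of AO's proof uses their assumptions to obtain $\tau_n\le2\rho_n$ and $\beta_n=O(J_n^{-s_1})$. We work with $\tau_n$ and $\beta_n$ directly.

**Theorem 1.** *Suppose Assumption 1 holds, $J_n\to\infty$, $J_n\le\sqrt n$, and $\tau_n\zeta_n\sqrt{J_n/n}\le1/(2\kappa_0)$ for large $n$. Then*
$$
\|\hat m_{\rm AO}-m\|=O_p\big(\beta_n+\tau_n\zeta_n^*\sqrt{J_n/n}\big).
$$

The last hypothesis is weaker than AO's condition $\rho_n\zeta_n\sqrt{J_n/n}\to0$. Since $\zeta_n\to\infty$ for every error density, we always have $\zeta_n^*=o(\zeta_n)$.

If $|\varphi(t)|\asymp\langle t\rangle^{-\alpha}$ or $|\varphi(t)|\asymp e^{-d|t|^\sigma}$, then $\zeta_n^*=O(1+\zeta_nJ_n^{-s_1})$. The theorem then gives
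$$
\|\hat m_{\rm AO}-m\|=O_p\big(\beta_n+J_n^{-s_1}+\tau_n\sqrt{J_n/n}\big).
$$
For these errors, the factor $\zeta_n$ can thus be deleted from (2). Measurement error only limits how large $J_n$ may be.

In particular, let the error be ordinary smooth, $\tau_n=O(J_n^s)$ with $s>1$, and $\beta_n=O(J_n^{-s_1})$. Then $J_n\asymp\delta_n^{-1/s_1}$, with a small enough constant, yields the rate (3).

### 3.1. Mildly ill-posed and ordinary smooth case

A minimax statement needs a nonempty class of models, and this takes some care on the real line. The operator $A$ is compact. Hence $\|Ah\|\ge c\|h\|_{(-s)}$ cannot hold for all $h\in L_2(\mathbb R)$, as one sees by translating a fixed $h$ to infinity.

Nor can $f_{X^*W}\in H^s(\mathbb R^2)$ and $\rho_n=O(J_n^s)$, both imposed by AO, hold with exactly the same $s$. The first condition makes $A:H^{-s}\to L_2$ compact. Let $h_n\in\mathcal L_n$ be a normalized finite difference of order $\lceil s\rceil$ of adjacent scaling functions. Then $J_n^sh_n\to0$ weakly in $H^{-s}$, so $J_n^s\|Ah_n\|\to0$. Since $\rho_n=\sup_{h\in\mathcal L_n}\|h\|/\|Ah\|$, this gives $\rho_n/J_n^s\to\infty$.

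We therefore use a weighted form of the link conditions of Chen and Reiss (2011).

**Assumption 2.** *(i) For some $\alpha>0$ and all $t$, $M^{-1}\langle t\rangle^{-\alpha}\le|\varphi(t)|\le M\langle t\rangle^{-\alpha}$. (ii) For some $s>1$, some nonzero real $\omega\in\bigcap_aH^a$, and all $h\in L_2$,*
$$
M^{-1}\|\omega h\|_{(-s)}\le\|Ah\|\le M\|\omega h\|_{(-s)},\qquad\|Ah\|_{(s)}\le M\|\omega h\|.
$$

For example, let $X^*$ have a density $\omega\in\bigcap_aH^a$, such as a normal or Student density. Let $W=X^*+V$, where $V$ is independent of $X^*$ and ordinary smooth of order $s$. Then $Ah=f_V*(\omega h)$, so (ii) holds for large $M$. Compact supports are not required.

Let $\mathcal P=\mathcal P(M,s,s_1,\alpha,\omega)$ be the class of models (1) that satisfy Assumptions 1 and 2. We say that $Z_n=O_p(\delta_n)$ *uniformly* over a class if
$$
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_PP(|Z_n|>C\delta_n)=0.
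$$

**Theorem 2.** *For every $s>1$, $s_1>0$, $\alpha>0$ and $\omega$ as in Assumption 2, the estimator (6) satisfies*
$$
\|\omega(\hat m-m)\|=O_p(\delta_n)\quad\text{uniformly over }\mathcal P .
$$

The estimator uses $M$ and $f_\epsilon$, but not $s$, $s_1$ or $\omega$. Its tuning does not involve $\alpha$ either.

The theorem gives the rate $\delta_n$ in unweighted $L_2(I)$ for every compact interval $I$ on which $\omega$ has no zero. If $m$ is known to vanish outside such an interval, then $1_I\hat m$ has this rate in $L_2(\mathbb R)$. Some localization is necessary over a Sobolev ball, because a bump placed far in the tail of $X^*$ cannot be detected.

### 3.2. Lower bound

**Theorem 3.** *Let $s>1$ and $s_1,\alpha>0$. Let $\omega\in\bigcap_aH^a$ be a probability density with $\inf_x\langle x\rangle^{a_0}\omega(x)>0$ for some $a_0>0$. Fix an error density such that $|\varphi(t)|\asymp\langle t\rangle^{-\alpha}$ and $|\varphi^{(j)}(t)|\le C\langle t\rangle^{-\alpha}$ for $j\le N$, where $N\ge a_0/2+4$ is an integer. For all sufficiently large $M$, there is $c>0$ such that*
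$$
\liminf_{n\to\infty}\ \inf_{\check m}\ \sup_P\ P\big(\|\check m-m\|_{L_2[0,1]}\ge c\delta_n\big)\ge1/8 .
$$
*The infimum is over all estimators. The supremum is over the models in $\mathcal P$ that have the given error density and have $m$ supported in $[0,2]$.*

*The bound persists if one also observes $X'=X^*+\epsilon'$, where $\epsilon'$ is independent of all other variables and has density proportional to $\langle x\rangle^{-6}$.*

The conditions on $\varphi$ hold for the Laplace density and for the gamma density of any shape $\alpha$. Since $\omega$ is bounded away from zero on $[0,1]$, Theorems 2 and 3 show that $\delta_n$ is the minimax rate in the weighted norm.

There are two regimes. For $s_1\ge\alpha$, the lower bound holds even if $X^*$ is observed, so measurement error does not affect the rate. For $s_1<\alpha$, the rate is $n^{-s_1/(2s+2\alpha+1)}$ and is determined by the difficulty of learning $A$.

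## 4. Asymptotic theory: Unknown error density

Now let $f_\epsilon$ be unknown, and suppose that each observation includes a second measurement $X'=X^*+\epsilon'$.

**Assumption 3.** *(i) $E[\epsilon'|X^*,W,\epsilon]=0$, $E[\epsilon'^4|X^*,W,\epsilon]\le M$ and $E[\epsilon^4]\le M$. (ii) The function $\ell_t=\varphi'(t)/\varphi(t)$ satisfies $\sup_t|\ell_t|\le M$.*

The two errors may be asymmetric, dependent and differently distributed. Part (ii) holds for Laplace and gamma errors.

Put $\Delta=X-X'$. By (1) and Assumption 3 (i), $E[\mathrm i\Delta e^{\mathrm itX}|W]=\varphi'(t)E[e^{\mathrm itX^*}|W]$. Hence
$$
E[(\mathrm i\Delta-\ell_t)e^{\mathrm itX}|W]=0.\tag{7}
$$
This is a conditional form of Kotlarski's (1967) identity. Estimators based on the unconditional identity were studied by Li and Vuong (1998), Schennach (2004) and Comte and Kappus (2015). Zhu *et al.* (2022) use it conditionally on an instrument.

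We treat (7) as a linear instrumental variable problem for the scalar $\ell_t$. The link condition guarantees that the instrument is strong enough. In particular, the characteristic function of $X^*$ may have zeros.

Split the sample into halves, with sample means $\mathbb E^{(1)}$ and $\mathbb E^{(2)}$. For a given $J$, define
$$
\hat u_t=\mathbb E^{(1)}[e^{\mathrm itX}D_{\Lambda J}(\cdot-W)],\quad
\hat d_t=\mathbb E^{(2)}\big[e^{\mathrm itX}\overline{\hat u_t(W)}\big],\quad
\hat N_t=\mathbb E^{(2)}\big[\mathrm i\Delta e^{\mathrm itX}\overline{\hat u_t(W)}\big].
$$
Let $\hat\ell_t=\hat N_t/\hat d_t$ if $|\hat N_t|<2M|\hat d_t|$, and $\hat\ell_t=0$ otherwise. Put $\hat\varphi_J(t)=\exp\int_0^t\hat\ell_vdv$. With $\bar J$ and $\hat g$ computed from the full sample as in Section 2.2, define $\tilde m$ by
$$
\tilde m^{\rm ft}(t)=\hat\varphi_{\bar J}(-t)\,\hat g^{\rm ft}(t).
$$
This estimator depends only on the data and $M$.

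**Theorem 4.** *For every $s>1$, $s_1>0$, $\alpha>0$ and $\omega$ as in Assumption 2,*
$$
\|\omega(\tilde m-m)\|=O_p(\delta_n)
$$
*uniformly over the models that satisfy Assumptions 1–3.*

The models with two measurements in Theorem 3 satisfy Assumption 3 for large $M$. For the weights of that theorem, $\delta_n$ is therefore minimax here as well.

For comparison, AO estimate $\varphi$ from differences of measurements, following Delaigle, Hall and Meister (2008). When $\alpha\ge s+1/2$, they report the rate $n^{-s_1/(4\alpha+2s_1)}$ for symmetric errors. This is polynomially slower than $\delta_n$.

## 5. Conclusion

For the mildly ill-posed classes studied here, ordinary smooth measurement error changes the minimax rate only when its order exceeds the smoothness of the structural function. The optimal rate is attained adaptively by an instrumental regression on the noisy regressor, followed by a convolution. Under Assumption 3, the convolution kernel can be estimated without loss in the rate.

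Theorem 1 also applies to severely ill-posed models and supersmooth errors. In those cases we claim neither an improvement of AO's logarithmic rates nor their optimality. The constants in Section 2.2 were chosen for the proofs and would need calibration in applications.

## Appendix A. Mathematical Appendix

The constants $c,C>0$ may change between lines. In A.1–A.3 they depend only on $M$. In A.4 and A.6 they depend only on $(M,s,s_1,\alpha,\omega)$, as does the meaning of "large $n$". Note that $f_{XW}$ and $f_X$ are also bounded by $M$.

### A.1. Proof of Lemma 1

We use two published inequalities. First, by Latała (2005), a finite real matrix $\Gamma$ with independent centered entries satisfies, with a universal $C$,
$$
E\|\Gamma\|_{\rm op}\le C\Big\{\max_k\Big(\sum_lE\Gamma_{kl}^2\Big)^{1/2}+\max_l\Big(\sum_kE\Gamma_{kl}^2\Big)^{1/2}+\Big(\sum_{k,l}E\Gamma_{kl}^4\Big)^{1/4}\Big\}.\tag{8}
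$$
Second, let $Z=\sup_f\sum_{i=1}^nf(\xi_i)$ for i.i.d. $\xi_i$ and a countable class of centered functions with $|f|\le b$ and $Ef^2\le\sigma^2$. By Boucheron, Lugosi and Massart (2013, Theorem 11.10),
$$
\operatorname{Var}Z\le n\sigma^2+2bEZ.\tag{9}
$$

The reproducing property gives $S_J=\sup(\mathbb E_n-E)[g(X)u(W)]$, where $g$ and $u$ range over the real unit ball of $\mathcal B_J$. A countable dense subset suffices. By symmetrization with independent signs $\varepsilon_i$,
$$
ES_J\le\frac2nE\sup_{g,u}\sum_i\varepsilon_ig(X_i)u(W_i).
$$

Write $JX_i=k_i+x_i$ and $JW_i=l_i+w_i$, with integers $k_i,l_i$ and $x_i,w_i\in[0,1)$. Since $g$ is entire,
$$
g(X_i)=\sum_{p\ge0}\frac{x_i^p}{p!}J^{-p}g^{(p)}(k_i/J).
$$
Parseval's identity for Fourier series on $[-\pi J,\pi J]$ gives
$$
\sum_{k\in\mathbb Z}|J^{-p}g^{(p)}(k/J)|^2=J^{1-2p}\|g^{(p)}\|^2\le J.
$$
The same holds for $u$. Consequently
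$$
ES_J\le\frac{2J}n\sum_{p,q\ge0}\frac{E\|\Gamma^{pq}\|_{\rm op}}{p!\,q!},\qquad\Gamma^{pq}_{kl}=\sum_{i:(k_i,l_i)=(k,l)}\varepsilon_ix_i^pw_i^q.
$$

Let $N_{kl}$ be the number of indices $i$ with $(k_i,l_i)=(k,l)$. Given the data, $\Gamma^{pq}$ has finitely many nonzero entries. They are independent and centered, with second moments at most $N_{kl}$ and fourth moments at most $3N_{kl}^2$.

Each row of cells has probability at most $M/J$, and each cell has probability at most $M/J^2$. Writing $N_{k\cdot}=\sum_lN_{kl}$, we obtain
$$
E\max_kN_{k\cdot}\le\frac{nM}J+\Big(\sum_k\operatorname{Var}N_{k\cdot}\Big)^{1/2}\le\frac{nM}J+\sqrt n,\qquad E\sum_{k,l}N_{kl}^2\le n+\frac{n^2M}{J^2}.
$$
Columns satisfy the same bound as rows. Since $J\le\sqrt n$, (8) and Jensen's inequality give $E\|\Gamma^{pq}\|_{\rm op}\le C\sqrt{n/J}$. Hence $ES_J\le C_0\sqrt{J/n}$ for some $C_0=C_0(M)$.

Finally, (9) applies with $b=J$ and $\sigma^2=M$. It yields
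$$
(n/J)\operatorname{Var}S_J\le M/J+2ES_J\le CJ^{-1/2}.
$$
Chebyshev's inequality proves the lemma with $\kappa_0=C_0+1$. ∎

### A.2. Proof of Lemma 2

Let $\xi_i=R_iD_J(\cdot-W_i)-E[RD_J(\cdot-W)]$. Then
$$
\|\xi_i\|^2\le J(|R_i|^2+E|R|^2),\qquad E\|\xi_i\|^2\le MJ/\pi.
$$
For $u\in\mathcal B_J$, we have $E|\langle\xi_1,u\rangle|^2\le E|Ru(W)|^2\le M^2\|u\|^2$. Thus $E|\langle\xi_1,\xi_2\rangle|^2\le M^3J/\pi$.

The variables $\operatorname{Re}\langle\xi_i,\xi_j\rangle$, $i<j$, are centered and uncorrelated. Therefore $\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$ has second moment at most $n^2M^3J$, and it exceeds $nJ$ with probability at most $M^3/J$. Adding the diagonal terms and dividing by $n^2$ gives the claim. ∎

### A.3. Proof of Theorem 1

Write $J=J_n$ and $m_n=A_n^{-1}Q_nr$. By Lemmas 1 and 2, with probability tending to one,
$$
S_J\le\kappa_0\sqrt{J/n},\qquad\|\hat r_J-\Pi_Jr\|\le G_0\sqrt{J/n}.
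$$
On this event, every $\nu\in\mathcal L_n$ satisfies
$$
\|(\hat A-A_n)\nu\|\le\kappa_0\sqrt{J/n}\,\|K^{-1}\nu\|\le\|\nu\|/(2\tau_n).\tag{10}
$$
Hence $\hat A$ is invertible, $\|\hat A^{-1}\|_{\rm op}\le2\tau_n$, and
$$
\hat m_{\rm AO}-m_n=\hat A^{-1}\big\{Q_n(\hat r_J-\Pi_Jr)-(\hat A-A_n)m_n\big\}.
$$
Since $m_n=\Pi_Jm+\Pi_J(m_n-m)$, we have $\|K^{-1}m_n\|\le M\zeta_n^*+\zeta_n\beta_n$. The first inequality in (10) now gives
$$
\|\hat m_{\rm AO}-m\|\le2\beta_n+2\tau_n\sqrt{J/n}\,(G_0+\kappa_0M\zeta_n^*).
$$
The result follows from $G_0=O_p(1)$ and $\zeta_n^*\ge1$. ∎

### A.4. Proof of Theorem 2

Let $e_t(x)=e^{\mathrm itx}$ and $b_t(w)=E[e^{\mathrm itX}|W=w]f_W(w)$, so that $b_t=\varphi(t)Ae_t$.

**Lemma 3.** *Under Assumptions 1 and 2, the following hold for $J\ge1$.*

*(a) $\|A(m-\Pi_Jm)\|\le C_1J^{-s-s_1}$ for a constant $C_1$.*

*(b) For $h\in\mathcal B_J$, $\ \|\omega h\|\le CJ^s\|\Pi_{\Lambda J}Ah\|+CJ^{-\max\{s_1,\alpha\}}\|h\|$.*

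*(c) There is $J_0=J_0(\omega)$ such that, for $J\ge J_0$ and $|t|\le J$,*
$$
c\langle t\rangle^{-s-\alpha}\le\|\Pi_{\Lambda J}b_t\|\le C\langle t\rangle^{-s-\alpha}.
$$

*Proof.* The function $\langle t\rangle^a\omega^{\rm ft}(t)$ is integrable for every $a$. By Young's inequality and $\langle t+v\rangle\le\sqrt2\langle t\rangle\langle v\rangle$, multiplication by $\omega$ is bounded on $H^{-s}$. Part (a) follows from Assumption 2 (ii) and $\|m-\Pi_Jm\|_{(-s)}\le MJ^{-s-s_1}$.

Assumption 2 (ii) extends to bounded $h$. Indeed, as $R\to\infty$, $\omega h1_{[-R,R]}\to\omega h$ in $L_2$. So $A(h1_{[-R,R]})$ is Cauchy in $H^s$, and its pointwise limit is $Ah$. For $h$ bounded or in $L_2$, we therefore have
$$
\|\Pi_{2J}(\omega h)\|\le M(3J)^s\|Ah\|\le M(3J)^s\big\{\|\Pi_{\Lambda J}Ah\|+M(\Lambda J)^{-s}\|\omega h\|\big\}.
$$
Because $M^2(3/\Lambda)^s\le1/2$, this implies
$$
\|\omega h\|\le2M(3J)^s\|\Pi_{\Lambda J}Ah\|+2\|(I-\Pi_{2J})(\omega h)\|.\tag{11}
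$$
If $h\in\mathcal B_J$, then $(\Pi_J\omega)h\in\mathcal B_{2J}$. The last norm in (11) is then at most $\|\omega-\Pi_J\omega\|_\infty\|h\|$. Since $\|\omega-\Pi_J\omega\|_\infty$ decays faster than every power of $J$, part (b) follows.

For (c), choose $J_0\ge1$ with $\|\omega-\Pi_{J_0}\omega\|\le\|\omega\|/4$. Apply (11) to $h=e_t$ at the level $J'=\max\{J_0,|t|\}\le J$. The last norm in (11) is at most $\|\omega\|/4$, so
$$
\|\Pi_{\Lambda J}Ae_t\|\ge\|\Pi_{\Lambda J'}Ae_t\|\ge c\langle t\rangle^{-s}.
$$
Conversely, $\|Ae_t\|\le M\|\omega e_t\|_{(-s)}\le C\langle t\rangle^{-s}\|\omega\|_{(s)}$. Multiplying by $|\varphi(t)|$ proves (c). ∎

We now prove the theorem. Put
$$
J_\dagger=n^{1/(2s+2\alpha+1)},\qquad J_*=n^{1/(2s+2\max\{s_1,\alpha\}+1)}.
$$
Then $\delta_n=J_*^{-s_1}$ and $\lambda_{J_*}=\sqrt\Lambda\,J_*^{-s-\max\{s_1,\alpha\}}$.

*Step 1: a good event.* Let $\Omega_n$ be the event that, for all $J\in\mathcal J_n$,
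$$
S_{\Lambda J}\le\kappa_0\lambda_J,\qquad\|\hat r_{\Lambda J}-\Pi_{\Lambda J}r\|\le G_0\lambda_J,
$$
$$
\|\mathbb E_n[e^{\mathrm iJX}D_{\Lambda J}(\cdot-W)]-\Pi_{\Lambda J}b_J\|\le2\lambda_J.
$$
Lemmas 1 and 2 give $P(\Omega_n^c)\le C\sum_{J\in\mathcal J_n}J^{-1/2}\le C(\log n)^{-1/2}$. From now on we work on $\Omega_n$, with $n$ large. For $J\in\mathcal J_n$, $G\ge G_0$ and real $g\in\mathcal B_J$ with $\|g\|\le G$,
$$
\big\|\hat r_{\Lambda J}-\hat B_{\Lambda J}g-\Pi_{\Lambda J}A(m-Kg)\big\|\le\tfrac\kappa2\lambda_JG.\tag{12}
$$

By Lemma 3 (c), the inequality in (4) holds when $CJ^{-s-\alpha}\le\lambda_J$ and fails when $cJ^{-s-\alpha}>5\lambda_J$. Since $\log n=o(J_\dagger)$ and $J_\dagger=o(\sqrt n)$, we conclude that
$$
cJ_\dagger\le\bar J\le CJ_\dagger.\tag{13}
$$

*Step 2: a feasible pair.* The real function $g=K^{-1}\Pi_Jm$ has norm at most $M^2\langle J\rangle^{(\alpha-s_1)_+}$. By (12), Lemma 3 (a) and $\kappa\ge2$, a listed pair is feasible whenever
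$$
G\ge M^2\langle J\rangle^{(\alpha-s_1)_+}\quad\text{and}\quad C_1J^{-s-s_1}\le\lambda_JG.\tag{14}
$$

If $s_1>\alpha$, let $G^\circ=G_0$, and let $J^\circ$ be the least element of $\mathcal J_n$ that is at least $C_2J_*$. For a large constant $C_2$, (14) holds. The pair is in the list by (13), because $J_*=o(J_\dagger)$.

If $s_1\le\alpha$, then $J_*=J_\dagger$. Let $J^\circ=\bar J$, and let $G^\circ$ be the least $2^kG_0$, $k\ge0$, that is at least $C_3J_*^{\alpha-s_1}$. By (13), (14) holds for a large constant $C_3$.

In both cases,
$$
cJ_*\le J^\circ\le CJ_*,\qquad G^\circ\le CG_0J_*^{(\alpha-s_1)_+},\qquad\lambda_{J^\circ}G^\circ\le CG_0J_*^{-s-s_1}.\tag{15}
$$
The list is nondecreasing in both coordinates. Hence $\hat J\le J^\circ\le\bar J$ and $\hat G\le G^\circ$.

*Step 3: the error.* Let $h=K\hat g-\Pi_{J^\circ}m\in\mathcal B_{J^\circ}$, so that $\|h\|\le G^\circ+M$. Combining (5) at $J'=J^\circ$ with (12), Lemma 3 (a) and (15) gives
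$$
\|\Pi_{\Lambda J^\circ}Ah\|\le\tfrac32\kappa\lambda_{J^\circ}\hat G+C_1(J^\circ)^{-s-s_1}\le CG_0J_*^{-s-s_1}.
$$
Lemma 3 (b) and (15) now yield $\|\omega h\|\le CG_0J_*^{-s_1}$. Also $\|\omega(m-\Pi_{J^\circ}m)\|\le CJ_*^{-s_1}$. Thus $\|\omega(\hat m-m)\|\le CG_0\delta_n$ on $\Omega_n$. Since $EG_0\le M^2+\sqrt M$, the theorem follows. ∎

### A.5. Proof of Theorem 3

We use one hypercube of models for each regime. In the second regime, the function and the operator are perturbed together, an idea used for noisy operators by Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008). Heavy-tailed reference densities are used as in Fan (1991). In this proof, constants depend only on $s,s_1,\alpha,\omega,N$ and $f_\epsilon$.

*Step 1: the reference model.* Let $k$ be the density with $k^{\rm ft}(t)=\frac12(\langle t\rangle^{-s}+e^{-|t|})$. It is a mixture of the Cauchy density and a symmetrized gamma density. The latter has exponential tails and is bounded because $s>1$. Thus
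$$
k(x)\asymp\langle x\rangle^{-2},\qquad k^{\rm ft}(t)\asymp\langle t\rangle^{-s},
$$
and $k^{\rm ft}$ is Lipschitz with $|(k^{\rm ft})'(t)|\le C\langle t\rangle^{-s}$ almost everywhere.

Put $f_0(x,w)=\omega(x)k(w-x)$. This density and its marginals are bounded, and $f_W(w)\ge c\langle w\rangle^{-2}$. Its operator $A_0h=k*(\omega h)$ satisfies
$$
\|A_0h\|_{(b)}\asymp\|\omega h\|_{(b-s)}\qquad\text{for }b\in\{0,s\}.\tag{16}
$$

Each model below is specified by a density $f$ for $(X^*,W)$ and a function $m$. They will satisfy $f_0/2\le f\le3f_0/2$, $\operatorname{supp}m\subset[0,2]$ and $\|m\|_{(s_1)}\le C$. We set
$$
Y=E[m(X^*)|W]+\xi,\qquad\xi\sim N(0,1),
$$
where $\xi$, $\epsilon$, $\epsilon'$ and $(X^*,W)$ are mutually independent. Then (1) holds with $U=Y-m(X^*)$. Moreover $|Am(w)|\le C\langle w\rangle^{-2}$, so $E[Y^2|W]\le C$.

Let $q$ be the density of $\epsilon'$. It suffices to prove the bound when $X'$ is observed.

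*Step 2: perturbations.* Fix an integer $L\ge\max\{s,s_1,\alpha\}$. Let $\eta$ be the $L$th derivative of a real function in $C_c^\infty(0,1)$, scaled so that $\|\eta\|=1$. Take $J=\lceil \delta_n^{-1/s_1}\rceil$ and define
$$
\eta_l(x)=J^{1/2}\eta(Jx-l),\qquad0\le l<2J.
$$
These functions are orthonormal and have integral zero.

For $v$ in their span, smooth $\chi$ and $|b|\le L$,
$$
\|\chi v\|_{(b)}\le C\|\chi\|_{C^L[-1,3]}J^b\|v\|.\tag{17}
$$
To see this, first take $\chi=1$. For $b=L$, the bound follows from the disjoint supports. For $b=-L$, it holds because $v$ is the $L$th derivative of a function of norm at most $CJ^{-L}\|v\|$. Hölder's inequality gives the intermediate values of $b$. A general $\chi$ can be cut off smoothly to have support in $[-1,3]$, and it is then a multiplier on $H^b$ with norm at most $C\|\chi\|_{C^L[-1,3]}$.

Plancherel's identity, Leibniz's rule and (17) applied to $x^j\chi(x)$ give
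$$
\big\|\langle\cdot\rangle^N\{f_\epsilon*(\chi v)\}\big\|\le C\|\chi\|_{C^L[-1,3]}J^{-\alpha}\|v\|,\qquad\|\langle\cdot\rangle(k*v)\|\le CJ^{-s}\|v\|.\tag{18}
$$

For $\theta\in\{0,1\}^J$ and a small constant $\gamma\in(0,1)$, put
$$
v_\theta=\gamma J^{-s_1-1/2}\sum_{l=0}^{J-1}\theta_l\eta_l,\qquad\psi=J^{-1/2}\sum_{l=J}^{2J-1}\eta_l.
$$
Then $v_\theta$ is supported in $[0,1]$ and $\|v_\theta\|\le\gamma J^{-s_1}$. The function $\psi$ is supported in $[1,2]$, with $\|\psi\|=1$ and $\|\psi\|_\infty\le C$. In the next two steps, $\theta$ and $\theta'$ differ only in coordinate $l$.

*Step 3: the case $s_1\ge\alpha$.* Take $f=f_0$ and $m_\theta=v_\theta/\omega$. By (16) and (17), these models lie in $\mathcal P$ for large $M$. Only the conditional mean of $Y$ depends on $\theta$. Even if $X^*$ is observed, (18) shows that the Kullback–Leibler divergence per observation is
$$
\frac{\gamma^2J^{-2s_1-1}}2\int\frac{(k*\eta_l)^2}{f_W}\le C\gamma^2J^{-2s_1-2s-1}\le C\gamma^2/n.
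$$

*Step 4: the case $s_1<\alpha$.* Take
$$
m_\theta=J^{-s_1}\psi+v_\theta/\omega,\qquad f_\theta(x,w)=f_0(x,w)-J^{s_1}\psi(x)(k*v_\theta)(w).
$$
By (17), $\|m_\theta\|_{(s_1)}\le C$. Since $|k*v_\theta(w)|\le C\gamma J^{-s_1}\langle w\rangle^{-2}$, we have $|f_\theta-f_0|\le f_0/2$ for small $\gamma$. Both $\psi$ and $v_\theta$ integrate to zero, so $f_\theta$ is a density with the same marginals as $f_0$.

Let $A_\theta$ be its operator. For $b\in\{0,s\}$, duality and (17) give
$$
\|(A_\theta-A_0)h\|_{(b)}\le J^{s_1}\|\omega h\|_{(b-s)}\|\psi/\omega\|_{(s-b)}\|k*v_\theta\|_{(b)}\le C\gamma\|\omega h\|_{(b-s)}.
$$
Together with (16), this places the models in $\mathcal P$ for small $\gamma$ and large $M$.

Because $\int\psi m_\theta=J^{-s_1}$,
$$
A_\theta m_\theta=J^{-s_1}k*(\omega\psi)+k*v_\theta-k*v_\theta=J^{-s_1}k*(\omega\psi).
$$
Hence the conditional law of $Y$ given $(X,X',W)$ does not depend on $\theta$.

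The density of $(X,X',W)$ is
$$
p_\theta(x,x',w)=\int f_\theta(z,w)f_\epsilon(x-z)q(x'-z)dz.
$$
Choose $R$ with $P(|\epsilon|\le R)\ge1/2$ and restrict the integral to $|z-x|\le R$. Since $2N\ge a_0+8$, we obtain
$$
p_\theta(x,x',w)\ge c\langle x\rangle^{-a_0}\langle w-x\rangle^{-2}\langle x'-x\rangle^{-6}\ge c\langle x\rangle^{-2N}\langle w\rangle^{-2}q(x').
$$
The functions $\chi_{x'}(z)=q(x'-z)/q(x')$ are bounded in $C^L[-1,3]$ uniformly in $x'$, and
$$
|p_\theta-p_{\theta'}|(x,x',w)=\gamma J^{-1/2}q(x')\,|f_\epsilon*(\chi_{x'}\psi)|(x)\,|k*\eta_l|(w).
$$
By (18), the Kullback–Leibler divergence per observation is at most
$$
\int\frac{(p_\theta-p_{\theta'})^2}{p_{\theta'}}\le C\gamma^2J^{-1-2\alpha-2s}\le C\gamma^2/n.
$$

*Step 5: reduction to testing.* By Pinsker's inequality, in either case we can fix $\gamma$ so that neighboring sample laws have total variation distance at most $1/2$. Let $d_H$ be the Hamming distance. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives $\max_\theta E_\theta d_H(\check\theta,\theta)\ge J/4$ for every estimator $\check\theta$. Since $d_H\le J$, some $\theta$ satisfies $P_\theta(d_H(\check\theta,\theta)\ge J/8)\ge1/8$.

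Given $\check m$, let $m_{\check\theta}$ be a member of the family nearest to it in $L_2[0,1]$. Then
$$
\|\check m-m_\theta\|_{L_2[0,1]}\ge\tfrac12\|m_{\check\theta}-m_\theta\|\ge\frac{\gamma J^{-s_1-1/2}}{2\|\omega\|_\infty}\,d_H(\check\theta,\theta)^{1/2}.
$$
The right side is at least $c\delta_n$ when $d_H(\check\theta,\theta)\ge J/8$. ∎

### A.6. Proof of Theorem 4

Let $J\in\mathcal J_n$ be nonrandom with $J\le CJ_\dagger$, and let $T\in[1,J]$ be a nonrandom power of two. We first prove that, uniformly over the class and over such $J$ and $T$,
$$
\sup_{|t|\le T}|\hat\varphi_J(t)-\varphi(t)|=O_p(T^{s+1/2}n^{-1/2}).\tag{19}
$$

Two moment bounds will be used. Assumptions 1 (i) and 3 (i), with the independence in (1), give for measurable $H\ge0$ and $u\in L_2$
$$
E[(1+|\Delta|)^4H(X,W)]\le C\iint H,\qquad E[(1+|\Delta|)^2|u(W)|^2]\le C\|u\|^2.\tag{20}
$$
For i.i.d. centered vectors in a Hilbert space, expanding the fourth power gives
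$$
E\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|^4\le\frac{3(E\|\xi_1\|^2)^2}{n^2}+\frac{E\|\xi_1\|^4}{n^3}.\tag{21}
$$

*Step 1: linearization.* For $|t|\le J$, let $u_t=\Pi_{\Lambda J}b_t=E\hat u_t$ and $d_t=\|u_t\|^2$. Lemma 3 (c) gives $d_t\ge c\langle t\rangle^{-2s-2\alpha}$. Since $J\le CJ_\dagger$, it follows that $\lambda_J^2\le Cd_t$. By (21),
$$
E\|\hat u_t\|^4\le8d_t^2+C\lambda_J^4\le Cd_t^2.\tag{22}
$$

Define
$$
y_t=\hat d_t/d_t-1,\qquad z_t=(\hat N_t-\ell_t\hat d_t)/d_t.
$$
Let $\mathcal F_1$ be generated by the first half of the sample. By (7), $E[z_t|\mathcal F_1]=0$. By (20), the conditional variances of $y_t$ and $z_t$ are at most $C\|\hat u_t\|^2/(nd_t^2)$. Furthermore,
$$
E[\hat d_t|\mathcal F_1]=\langle u_t,\hat u_t\rangle=\mathbb E^{(1)}[e^{-\mathrm itX}u_t(W)]
$$
has mean $d_t$ and variance at most $Cd_t/n$. With (22), these facts give
$$
E(|y_t|^2+|z_t|^2)\le\frac C{nd_t}\le\frac{C\langle t\rangle^{2s+2\alpha}}n.\tag{23}
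$$

We also have the deterministic inequality
$$
|\hat\ell_t-\ell_t-z_t|\le C(|y_t|^2+|z_t|^2).\tag{24}
$$
Indeed, if $|y_t|,|z_t|\le1/4$, then $\hat N_t/\hat d_t=\ell_t+z_t/(1+y_t)$ has modulus less than $2M$. The left side of (24) then equals $|y_tz_t/(1+y_t)|$. Otherwise $|y_t|^2+|z_t|^2\ge1/16$, while the left side is at most $3M+|z_t|$.

*Step 2: the integrated linear term.* Put $Z(t)=\int_0^tz_vdv$ and fix $-T\le a<b\le T$. Then $Z(b)-Z(a)=\mathbb E^{(2)}\xi$, where $\xi=\mathrm i\Delta H_0(X,W)-H_1(X,W)$ is conditionally centered and
$$
H_0(x,w)=\int_a^be^{\mathrm itx}\frac{\overline{\hat u_t(w)}}{d_t}dt,\qquad H_1(x,w)=\int_a^b\ell_te^{\mathrm itx}\frac{\overline{\hat u_t(w)}}{d_t}dt.
$$
Let $V=\int_a^b\|\hat u_t\|^2d_t^{-2}dt$. Plancherel's identity in $x$ gives $\iint|H_j|^2\le CV$. Since $\hat u_t\in\mathcal B_{\Lambda J}$, the Cauchy–Schwarz inequality gives
$$
\|H_j\|_\infty^2\le CJ(b-a)V\le CnV.
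$$
By (20), $E[|\xi|^2|\mathcal F_1]\le CV$ and $E[|\xi|^4|\mathcal F_1]\le CnV^2$. Applying (21) conditionally and then (22), we obtain
$$
E|Z(b)-Z(a)|^4\le Cn^{-2}EV^2\le Cn^{-2}(b-a)^2T^{4s+4\alpha}.
$$

The process $Z$ is continuous and $Z(0)=0$. Its supremum is therefore at most the sum, over $j\ge0$, of its largest increment on the grid of mesh $2^{-j}T$. Consequently
$$
E\sup_{|t|\le T}|Z(t)|\le C\sum_{j\ge0}\big\{2^jn^{-2}(2^{-j}T)^2T^{4s+4\alpha}\big\}^{1/4}\le C\mu_T,\tag{25}
$$
where $\mu_T=T^{s+\alpha+1/2}n^{-1/2}$.

*Step 3: exponentiation.* Let $L_T=\sup_{|t|\le T}|\int_0^t(\hat\ell_v-\ell_v)dv|$. Since $T\le CJ_\dagger$, we have $\mu_T\le C$. Thus (23)–(25) give
$$
EL_T\le C(\mu_T+\mu_T^2)\le C\mu_T.
$$
In particular, $L_T=O_p(1)$ uniformly. Now use $\varphi(t)=\exp\int_0^t\ell_vdv$, the inequality $|e^z-1|\le|z|e^{|z|}$, and Assumption 2 (i). They yield
$$
\sup_{|t|\le T}|\hat\varphi_J(t)-\varphi(t)|\le Ce^{L_T}\sum_{j:\,1\le2^j\le T}2^{-j\alpha}L_{2^j}.
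$$
The sum has expectation at most $CT^{s+1/2}n^{-1/2}$, which proves (19).

*Step 4: conclusion.* On $\Omega_n$, (13) and (15) confine $(\bar J,J^\circ)$ to a nonrandom set of dyadic pairs whose cardinality is bounded in $n$. By a union bound, (19) applies with $(J,T)=(\bar J,J^\circ)$.

On the same event, $\hat g\in\mathcal B_{J^\circ}$ and $\|\hat g\|\le G^\circ$. Plancherel's identity and (15) therefore give, uniformly over the class,
$$
\|\tilde m-\hat m\|\le G^\circ\sup_{|t|\le J^\circ}|\hat\varphi_{\bar J}(t)-\varphi(t)|=O_p\big(J_*^{(\alpha-s_1)_++s+1/2}n^{-1/2}\big)=O_p(\delta_n).
$$
Since $\omega$ is bounded, Theorem 2 completes the proof. ∎
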